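# Local Inductive Bias Suffices: Dimension-Free Error-Computation Tradeoffs for Hashing-Based Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Miao et al. (2024) showed that OR & AND locality-sensitive hashing (LSH) approximates local attention on $n$ points in $\mathbb R^d$ at near-linear cost. Besides local inductive bias, their theorem needs two hypotheses that hide a factor $d^d$ even on uniform clouds. We remove both hypotheses. For positive definite kernels, we also remove the exponential dependence on the dimension: for every such kernel and every $d$, a budget of $F=dn^{1+\theta}$ operations lowers the error from the trivial $\tilde{\mathcal O}(1/n)$ to $n^{-1-\Omega(\theta^2)}$. If the kernel is also radial, the error falls as $F^{-4.58}$, and as $F^{-8}$ on almost uniform clouds. For arbitrary kernels, we keep the exponential error decay and reduce the overhead to $1.332^d$, or $(4/3)^{d/2+o(d)}$ on almost uniform clouds. Both exponents for almost uniform clouds are optimal for data-independent hash tables.

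## 1 Introduction

Particle detectors and other scientific instruments produce point clouds too large for quadratic attention. Their learning tasks are often local, in that each point interacts with only a few neighbors. The attention matrix is then sparse, and the main cost is finding its significant entries.

Miao et al. (2024) formalized this *local inductive bias* when designing their transformer HEPT. Their main theorem shows that OR & AND LSH reduces the approximation error exponentially at near-linear cost. It also requires sparsity at a multiple of the interaction radius and a tail condition on distances. On uniform clouds these requirements confine it to very low dimension. The competing method, random Fourier features (RFF), needs a positive definite kernel but has no restriction on the dimension.

In this work, we show that positive definiteness frees hashing from this restriction too. The reason is geometric. If a positive definite kernel has bounded support, the displacements at which it is large fall into a small number of tight clusters, and this number does not depend on $d$. We discover the clusters by sampling attention weights, shift the keys by a representative of each, and hash at a much finer scale than the interaction radius. We complement this result with stronger rates for radial kernels, a bound for arbitrary kernels, and lower bounds.

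## 2 Preliminaries

**Attention Approximation.** A cloud consists of points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$, with $n\ge3$ and $d\ge2$. Its attention weights are $A_{ij}=k(x_i-x_j)$. A scheme retrieves a set of pairs, and $\hat A$ equals $A$ on these pairs and on the diagonal, and zero elsewhere. As in Miao et al., the error is
$$\epsilon=\frac1{n(n-1)}\,\mathbb E\sum_{i\ne j}(A_{ij}-\hat A_{ij})^2 .$$
The budget $F$ bounds the expected number of operations needed to retrieve the pairs and form $\hat AV$ for $V\in\mathbb R^{n\times d}$. Arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost. A dictionary lookup costs the length of its key.

**Random Fourier Features.** Positive definite kernels are taken to be continuous. By Bochner's theorem, $k(v)=\int e^{\mathrm i\langle\omega,v\rangle}d\mu(\omega)$ for a probability measure $\mu$ when $k(0)=1$. RFF (Rahimi & Recht, 2007) samples from $\mu$. Under local inductive bias, its error is $\Theta(nd/F)$ (Miao et al., Theorem 3.3).

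**Locality-Sensitive Hashing.** A table concatenates several hash functions (AND). A pair is retrieved if it collides in at least one of $m_1$ tables (OR).

**Notation.** Norms are Euclidean. The positive constants $c,C$ may change between occurrences and depend only on their subscripts, **never on $n$, $d$ or $k$**. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$.

## 3 Error-Computation Analysis

Under local inductive bias alone, we obtain three tradeoffs.

1. Arbitrary kernels admit $\epsilon=\tilde{\mathcal O}(1/n)\exp\big(-F/\tilde{\mathcal O}(1.332^dn)\big)$.
2. Positive definite kernels admit $\epsilon=n^{-1-\Omega(\theta^2)}$ with $F=dn^{1+\theta}$, in every dimension.
3. Radial positive definite kernels admit $\epsilon=\frac1n\big(dn^{1+o(1)}/F\big)^{4.58}$, in every dimension.

The schemes are described in Sec. 4, and all proofs are in Appendix A.

### 3.1 Characterizing Local Inductive Bias

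The first two notions are those of Miao et al.

**Definition 3.1 (Bounded-Support Kernels).** A kernel $k:\mathbb R^d\to[0,1]$ has support radius $s$ if $k(0)=1$ and $k(v)=0$ for $\|v\|>s$. One evaluation takes $\mathcal O(d)$ operations. All kernels below are of this type.

**Assumption 3.2 (Local Inductive Bias).** Put
$$\kappa(r)=\tfrac1n\,\#\{(i,j):\|x_i-x_j\|\le r\},\qquad \kappa=\kappa(s),$$
counting the diagonal. We assume $\kappa=\tilde{\mathcal O}(1)$.

Retrieving nothing gives $\epsilon\le\kappa/n$, so this is the error to improve upon. Let $\phi$ be the distribution of pairwise distances. The *HEPT theorem* (Miao et al., Theorem 3.5) additionally supposes that, for some $m$ and $r=ms$,
$$\int_0^r\phi(z)\,dz=\tilde{\mathcal O}(1/n),\qquad \int_r^\infty\frac{r^m}{z^m}\phi(z)\,dz\le\int_0^r\Big(\sqrt{2\pi}-\frac zr\Big)^m\phi(z)\,dz. \tag{H}$$
It concludes that
$$\epsilon=\tilde{\mathcal O}\Big(\frac1n\exp\Big(-\frac{cF}{dn(\operatorname{polylog}n+m)}\Big)\Big).$$
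For a uniform cloud in fixed dimension with $n$ large, (H) forces $m\ge d$. The polylogarithmic term then contains the volume ratio $m^d\ge d^d$.

**How fast can neighborhoods grow?** We replace (H) by a property that every cloud has.

**Definition 3.3 (Growth).** Let $1\le\beta\le\sqrt2$. A cloud has growth $(\beta,\Gamma)$ if $\kappa\le\Gamma$ and $\kappa(ts)\le\Gamma(\beta t)^d$ for $1\le t\le2$. It is *almost uniform* if it has growth $(1,\tilde{\mathcal O}(1))$.

**Lemma 3.4.** *Every cloud has growth $(1.321,\,C\kappa)$.*

Theorems 3.5, 3.7 and 3.8 also allow random clouds, with $\kappa(\cdot)$ replaced by its expectation. For example, independent uniform points in the unit ball have growth $(1,1+ns^d)$.

### 3.2 Error-Computation Tradeoff

**Arbitrary Kernels.** Exponential decay survives without (H).

**Theorem 3.5 ($\epsilon$–$F$ Tradeoff for Arbitrary Kernels).** *Let the cloud have growth $(\beta,\Gamma)$. For every $\eta>0$, OR & AND LSH achieves*
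$$\epsilon\le\frac\kappa n\,e^{-\lfloor F/W\rfloor},\qquad W=C_\eta\,\Gamma n\,e^{\eta d}\,(1-\beta^2/4)^{-d/2}.$$
*In particular, one can take $W=\mathcal O(1.332^d\kappa n)$ for every cloud, and $W=\tilde{\mathcal O}(1.155^dn)$ for almost uniform clouds.*

For fixed $d$, this gives the conclusion of the HEPT theorem from Assumption 3.2 alone.

**Positive Definite Kernels.** Our main result has only a linear factor in $d$. It covers every bounded-support kernel to which RFF applies.

**Theorem 3.6 (Dimension-Free $\epsilon$–$F$ Tradeoff).** *Let $k$ be positive definite. For every cloud, $\eta>0$ and $\delta\in(0,1]$, OR & AND LSH with sampled offsets achieves*
$$\epsilon\le\frac{2\delta\kappa}n\qquad\text{with}\qquad F\le C_\eta\,d\,\kappa^2\,n^{1+\eta}\exp\Big(C\sqrt{\ln n\,\ln(2/\delta)}\Big).$$
*The scheme knows $s$ and otherwise accesses $k$ only by evaluating it.*

Under Assumption 3.2, any reduction factor $\delta=n^{-o(1)}$ therefore costs $dn^{1+o(1)}$ operations. For fixed $\theta\in(0,1]$ and large $n$, the choices $\eta=\theta/2$ and $\delta=n^{-c\theta^2}$ give the second tradeoff listed above.

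**Radial Kernels.** When $k(v)$ depends only on $\|v\|$, offsets are unnecessary and the rate is faster.

**Theorem 3.7 ($\epsilon$–$F$ Tradeoff for Radial Kernels).** *Let $k$ be radial and positive definite, and let the cloud have growth $(\beta,\Gamma)$. For every $\eta>0$, OR & AND LSH achieves*
$$\epsilon\le\frac\kappa n\left(\frac{C_\eta\,d\,\Gamma\,n^{1+\eta}}F\right)^{8/\beta^2}.$$
*The exponent can be taken above $4.58$ for every cloud, and equal to $8$ for almost uniform clouds.*

**Lower Bounds.** A *data-independent scheme* draws a finite list of countable measurable partitions, independently of the cloud, and retrieves the pairs sharing a cell. The partitions may be arbitrarily correlated. We charge the scheme only the sum of the squared cell occupancies.

**Theorem 3.8 (Optimality).** *Let $n=3n_0$ and $y\in(0,1]$. There are a radius $s$ and a random cloud of growth $(1,5)$ on which every data-independent scheme with*
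$$F\le\frac n{12}\,\big(1+n_0^{-1/d}\big)^{-2d}\,(1-y/4)^{-d/2} \tag{1}$$
*has $\epsilon\ge\frac1{3n}\inf_{\|v\|\le s\sqrt y}k(v)^2$. Hence, for such schemes and $\beta=1$, neither the base $2/\sqrt3$ in Theorem 3.5 nor the exponent $8$ in Theorem 3.7 can be improved.*

## 4 Hashing Architecture

### 4.1 The Base Hash

We use ball carving (Charikar et al., 1998) in the grid form of Andoni & Indyk (2006). To carve $\mathbb R^b$ at radius $\rho$, take a sequence of independent uniform shifts of the grid $4\rho\mathbb Z^b$, and place a ball of radius $\rho$ at each grid point. A point is hashed to the first ball containing it. Shifts are drawn when first needed, so the expected cost per point is $\mathcal O_b(1)$. Throughout, $b\ge400$ is a constant chosen according to $\eta$.

### 4.2 OR & AND LSH for Attention Computation

**Rotated Tables.** Let $q=\lceil d/b\rceil$ and $R=s/\beta$. Pad the points with zeros to dimension $bq$, apply a uniformly random orthogonal map, and split the coordinates into $q$ blocks of size $b$. Carve the blocks independently at radius $R/\sqrt q$ and concatenate the codes.

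**Projected Tables.** Let $q=\lceil9\ln n/b\rceil$. Apply $q$ independent $b\times d$ matrices with independent $\mathcal N(0,1/b)$ entries. Carve the images independently at radius $s$ and concatenate the codes.

### 4.3 Query-Key Alignment by Sampled Offsets

A non-radial kernel can be large at distances comparable to $s$, where a projected table rarely produces a collision. The following lemma shows that few offsets suffice to repair this.

**Lemma 4.1 (Level Sets).** *There is an absolute constant $C_0$ with the following property. If $k$ is positive definite with support radius $s$ and $a,\tau\in(0,1]$, then $\{v:k(v)\ge\tau\}$ can be partitioned into at most $(2/\tau)^{C_0/a^2}$ sets of diameter at most $as$.*

Given $\delta$, put $\tau=\sqrt\delta$ and $T=\ln(2/\tau)$. If $T>\ln n$, compute $A$ in full. Otherwise set
$$a=(T/\ln n)^{1/4},\qquad N=e^{C_0T/a^2},\qquad p=c_\eta n^{-\eta-4a^2},$$
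with $c_\eta$ from Lemma A.3, and proceed as follows.

1. Draw $Q=\lceil Nn/\delta\rceil$ independent uniform pairs $(i,j)\in[n]^2$. Whenever $A_{ij}\ge\tau$, record the offset $\Delta=x_i-x_j$.
2. For each recorded $\Delta$, draw $m_1=\lceil2T/p\rceil$ fresh projected tables $g$. Retrieve all $(i,j)$ with $g(x_i)=g(x_j+\Delta)$.

## 5 Related Work

**Hashing-Based Attention.** The closest work is Miao et al. (2024), whose architecture is developed further in HEPTv2 (Miao et al., 2026). Indyk et al. (2025) consider Gaussian kernel matrices with entry sum $\mathcal O(n)$ and find all entries above $n^{-\alpha}$ in time $\tilde{\mathcal O}(dn^{1+2\alpha})$. They allow separate query and key locations, but rely on the explicit decay of the Gaussian. Comparing collision probabilities with a power of the kernel goes back to Charikar & Siminelakis (2017).

**General Positive Definite Kernels.** One can also apply correlation search (Valiant, 2015; Karppa et al., 2018) to random features. For a constant threshold, this takes about $n^{2\omega/3}\ge n^{4/3}$ operations, where $\omega$ is the matrix multiplication exponent. Theorem 3.6 brings the exponent for a constant error reduction down to $1+o(1)$.

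**Fixed-Radius Search.** Aiger et al. (2014) report all pairs within distance $s$ in about $6.74^d\kappa n\log n$ time, the best explicit base we know of. Removing (H) in fixed dimension already follows from their work. The proof of Theorem 3.5 lowers their base to $1.332$. Blockwise filters and rearrangement lower bounds were used for random points on a sphere by Becker et al. (2016) and Kirshanova & Laarhoven (2021). Our base $2/\sqrt3$ is the Euclidean counterpart of their results.

**Analytic Ingredients.** The moment argument in Lemma 4.1 is modeled on the study of large Fourier spectra (Chang, 2002; Shkredov, 2008). Its passage to a densest cluster resembles data-dependent hashing (Andoni & Razenshteyn, 2015). Comparisons of pair counts at two radii appear in Alon & Yuster (1995). For pointwise bounds on positive definite functions, see Ehm et al. (2004) and Kolountzakis & Révész (2006). Lemma A.4 is a short consequence of a theorem of Rudin, and we claim no priority for it.

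## 6 Conclusion

For positive definite kernels, local inductive bias alone permits almost-linear attention approximation in every dimension. We do not know whether Theorem 3.6 is optimal. The best data-independent exponent for radial kernels on worst-case clouds lies between $4.58$ and $8$.

Like the HEPT theorem, our results use the same locations for queries and keys. When (H) does hold in high dimension, as for some clouds of low intrinsic dimension, that theorem can give the better bound. Our constants are large, and we make no empirical claims.

## References

- Aiger, Kaplan, Sharir (2014). Reporting neighbors in high-dimensional Euclidean space. *SIAM J. Comput.*
- Alon, Yuster (1995). The 123 theorem and its extensions. *JCTA*.
- Andoni, Indyk (2006). Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*.
- Andoni, Razenshteyn (2015). Optimal data-dependent hashing for approximate near neighbors. *STOC*.
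- Becker, Ducas, Gama, Laarhoven (2016). New directions in nearest neighbor searching with applications to lattice sieving. *SODA*.
- Chang (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.*
- Charikar, Chekuri, Goel, Guha, Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
- Charikar, Siminelakis (2017). Hashing-based-estimators for kernel density in high dimensions. *FOCS*.
- Ehm, Gneiting, Richards (2004). Convolution roots of radial positive definite functions with compact support. *Trans. AMS*.
- Indyk, Kapralov, Sheth, Wagner (2025). Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. *ICLR*.
- Kabatiansky, Levenshtein (1978). Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*
- Karppa, Kaski, Kohonen (2018). A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*.
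- Kirshanova, Laarhoven (2021). Lower bounds on lattice sieving and information set decoding. *CRYPTO*.
- Kolountzakis, Révész (2006). On pointwise estimates of positive definite functions with given support. *Canad. J. Math.*
- Miao, Lu, Liu, Duarte, Li (2024). Locality-sensitive hashing-based efficient point transformer with applications in high-energy physics. *ICML*.
- Miao et al. (2026). HEPTv2: End-to-end efficient point transformer for charged particle reconstruction. arXiv:2606.20437.
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NIPS*.
- Rudin (1970). An extension theorem for positive-definite functions. *Duke Math. J.*
- Shkredov (2008). On sets of large trigonometric sums. *Izv. Math.*
- Valiant (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*.

## A Theoretical Results

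### A.1 Proof of Lemma 3.4

Let $M(t)$ be the largest number of points at mutual distances above $1$ in a ball of radius $t$ in $\mathbb R^d$. Lifting the ball vertically to a hemisphere in $\mathbb R^{d+1}$ does not decrease distances.

Kabatiansky & Levenshtein (1978) proved that, for fixed $t\ge1$, a set of unit vectors in $\mathbb R^{d+1}$ at mutual distances at least $1/t$ has size at most $(2^{0.401}t)^de^{o(d)}$. Apply this to finitely many values of $t$ in a geometric progression of ratio $1.0001$. Since $M$ is nondecreasing and $1.0001\cdot2^{0.401}<1.321$, we get $M(t)\le C(1.321\,t)^d$ for all $d$ and all $t\in[1,2]$.

Let $D_j$ count the points within distance $s$ of $x_j$, including $x_j$. Write $i\sim j$ if $\|x_i-x_j\|\le ts$. By the Caro–Wei inequality, every graph has an independent set of size at least $\sum_v1/(1+\deg v)$. Apply it to $\{j:j\sim i\}$, joining points at distance at most $s$. This gives $\sum_{j\sim i}1/D_j\le M(t)$. Hence
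$$n\kappa(ts)\le\sum_{i\sim j}\frac12\Big(\frac{D_i}{D_j}+\frac{D_j}{D_i}\Big)=\sum_iD_i\sum_{j\sim i}\frac1{D_j}\le M(t)\,n\kappa.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.5

Let $H_b(u)$ be the fraction of a unit ball in $\mathbb R^b$ covered by another unit ball whose center is at distance $2u$. It is nonincreasing and vanishes for $u\ge1$.

**Lemma A.1.** *For $0\le u\le1$,*
$$\frac{(1-u^2)^{(b+1)/2}}{b+1}\le H_b(u)\le(1-u^2)^{b/2}.$$
*Under carving at radius $\rho$, points at distance $z$ collide with probability between $\frac12H_b(z/2\rho)$ and $H_b(z/2\rho)$.*

*Proof.* The intersection lies in a ball of radius $\sqrt{1-u^2}$, which gives the upper bound. With $V_b$ the volume of the unit ball,
$$H_b(u)=\frac{2V_{b-1}}{V_b}\int_u^1(1-t^2)^{(b-1)/2}dt.$$
For the lower bound, use $V_b\le2V_{b-1}$ and insert a factor $t\le1$ in the integrand.

Suppose one grid captures a given point with probability $\sigma$. It captures both points in the same ball with probability $\sigma H_b(z/2\rho)$, and captures at least one with probability in $[\sigma,2\sigma]$. The first grid capturing either point decides the outcome, so the collision probability is the ratio of these two probabilities. ∎

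**Lemma A.2.** *For $b$ large in terms of $\eta$, a rotated table has expected cost $\mathcal O_\eta(d^3\Gamma n)$. Points at distance $s\sqrt y$, with $y\le1$, collide with probability at least*
$$c_\eta e^{-\eta d}(1-\beta^2y/4)^{d/2}.$$

*Proof.* Consider points at distance $z$ and put $\xi=z^2/4R^2$. After rotation, their squared distance in block $l$ is $w_lz^2/q$. Here $(w_l)$ is distributed as $(q\chi_l/\sum_{l'}\chi_{l'})$ for independent chi-square variables $\chi_l$ with $b$ degrees of freedom. The $w_l$ average to $1$. By Lemma A.1 and AM–GM, the collision probability is at most
$$\mathbb E\prod_l(1-\xi w_l)_+^{b/2}\le(1-\xi)_+^{d/2}.$$

Put $t_l=1+l/d$ for $0\le l\le d$. At most $en\Gamma(\beta t_l)^d$ pairs have distance in $(t_ls,t_{l+1}s]$. Their expected number of collisions is at most
$$en\Gamma\,\big[\beta^2t_l^2(1-\beta^2t_l^2/4)\big]_+^{d/2}\le en\Gamma.$$
Pairs beyond $2s$ never collide, and at most $n\Gamma$ pairs lie within $s$. So there are $\mathcal O(d\Gamma n)$ expected collisions, each costing $\mathcal O(d)$. Drawing the orthogonal map and hashing cost $\mathcal O_b(d^3+nd^2)$.

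Now let $z=s\sqrt y\le s$, so that $\xi=\beta^2y/4\le1/2$. Put $h=2/\sqrt b\le0.1$. By Chebyshev's inequality and independence, all $\chi_l/b$ lie in $[1-h,1+h]$ with probability at least $2^{-q}$. In that event $w_l\le1+3h$, and so $1-\xi w_l\ge(1-\xi)(1-3h)$. By Lemma A.1, the collision probability is at least
$$(4b+4)^{-q}\big[(1-\xi)(1-3h)\big]^{(b+1)q/2}\ge c_b\,e^{-Cd/\sqrt b}(1-\xi)^{d/2}.$$
Choose $b$ with $C/\sqrt b\le\eta$. ∎

*Proof of the theorem.* Let $p_0$ be the bound of Lemma A.2 for $y=1$ and parameter $\eta/2$. A batch of $\lceil1/p_0\rceil$ independent tables costs at most $W$, because $d^3\le C_\eta e^{\eta d/2}$. It misses a given pair within distance $s$ with probability at most $1/e$. Run $\lfloor F/W\rfloor$ batches. Only $n(\kappa-1)$ off-diagonal pairs can contribute to the error, each by at most $1$, and $(\kappa-1)/(n-1)\le\kappa/n$.

The numerical statements follow from Lemma 3.4 and the inequalities $(1-1.321^2/4)^{-1/2}<1.332$ and $2/\sqrt3<1.155$. ∎

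### A.3 Proof of Theorem 3.6

*Proof of Lemma 4.1.* Scale so that $s=1$. Put $S=\{k\ge\tau\}$ and $T=\ln(2/\tau)$. Let $Z\subseteq S$ be a nonempty finite set in a ball of radius $2a$, with mutual distances above $a$. We first show that
$$\ln|Z|\le1574\,T/a^2. \tag{2}$$
Set $J=\lceil6/a^2\rceil\le7/a^2$, $t_0=JT$ and $\gamma=8Jt_0$.

**1. A Subgaussian Distribution on $Z$.** Let $x_*$ maximize $\Phi(x)=\sum_{z\in Z}e^{-\gamma\|z-x\|^2}$ over $\mathbb R^d$, and put $\Phi_*=\Phi(x_*)$. Evaluating $\Phi$ at the center of the ball shows that
$$|Z|\le\Phi_*\,e^{4\gamma a^2}. \tag{3}$$
Define $\nu(z)=e^{-\gamma\|z-x_*\|^2}/\Phi_*$. For every $w\in\mathbb R^d$, expanding the inequality $\Phi(x_*+w/2\gamma)\le\Phi_*$ gives
$$\mathbb E_\nu\,e^{\langle w,z-x_*\rangle}\le e^{\|w\|^2/4\gamma}.$$
Let $U=z-z'$ for independent $z,z'\sim\nu$. Then $\mathbb Ee^{\langle w,U\rangle}\le e^{\|w\|^2/2\gamma}$. Also $\Pr[U=0]\le\max\nu\le1/\Phi_*$, and $\|U\|>a$ whenever $U\ne0$.

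**2. Positive Definiteness Forces a Return.** Let $Y$ be the sum of $J$ independent copies of $U$, and let $\hat\nu(\omega)=\mathbb E_\nu e^{\mathrm i\langle\omega,z\rangle}$. By Bochner's theorem and Jensen's inequality,
$$\mathbb E\,k(Y)=\int|\hat\nu|^{2J}d\mu\ge\Big|\int\hat\nu\,d\mu\Big|^{2J}=\big(\mathbb E_\nu k(z)\big)^{2J}\ge\tau^{2J}.$$
Since $k\le1$ and $k$ vanishes outside the unit ball, $k(Y)\le e^{t_0(1-\|Y\|^2)}$. Thus
$$\mathbb Ee^{-t_0\|Y\|^2}\ge\tau^{2J}e^{-t_0}. \tag{4}$$

**3. Separation Makes a Return Unlikely.** Put $\sigma=1/\Phi_*+e^{-t_0a^2}$. For $t\in[t_0/2,t_0]$ and any $x$, Cauchy–Schwarz and Step 1 give
$$\mathbb Ee^{-t\|x+U\|^2}\le e^{-t\|x\|^2}\big(\mathbb Ee^{-4t\langle x,U\rangle}\big)^{1/2}\big(\mathbb Ee^{-2t\|U\|^2}\big)^{1/2}\le\sqrt\sigma\,e^{-(t-4t^2/\gamma)\|x\|^2}.$$
Use this to integrate out the $J$ summands of $Y$ one at a time, starting from $t=t_0$. Each use lowers $t$ by at most $4t_0^2/\gamma=t_0/2J$, so $t$ stays in the permitted range. We obtain $\mathbb Ee^{-t_0\|Y\|^2}\le\sigma^{J/2}$.

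Comparing with (4) gives $\sigma\ge\tau^4e^{-2T}=16e^{-6T}$. Since $e^{-t_0a^2}\le e^{-6T}$, it follows that $\Phi_*\le e^{6T}$. Now (3) and $\gamma\le392\,T/a^4$ prove (2).

**4. Combining Scales.** Taking $Z$ maximal shows that the part of $S$ in any ball of radius $2a$ is covered by at most $e^{1574T/a^2}$ balls of radius $a$. This holds for every $a\le1$. Start with the unit ball and apply it at radii $2^{-1},\dots,2^{-I}$, where $a/4<2^{-I}\le a/2$. The logarithm of the final number of balls is at most
$$1574\,T\sum_{i\le I}4^i\le C_0T/a^2.$$
Assign each point of $S$ to one ball containing it. ∎

The next lemma is a coarse form of the analysis of Andoni & Indyk (2006).

**Lemma A.3.** *For $b$ large in terms of $\eta$, a projected table takes expected time $\mathcal O_\eta(d\ln n)$ per point. Points at distance $s\sqrt y$ collide with probability at most $1/n$ if $y>1$, and at least $c_\eta n^{-\eta-4y}$ if $y\le1$.*

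*Proof.* In one block, Lemma A.1 applies with $u^2=y\chi/4b$, where $\chi$ is chi-square with $b$ degrees of freedom. The block collides with probability at most $\mathbb Ee^{-y\chi/8}=(1+y/4)^{-b/2}$. For $y>1$, the table therefore collides with probability at most $(4/5)^{bq/2}\le1/n$.

Let $y\le1$. With probability at least $1/2$ we have $\chi\le2b$, and then $1-u^2\ge1-y/2\ge2^{-y}$. So the table collides with probability at least
$$(4b+4)^{-q}\,2^{-y(b+1)q/2}\ge c_b\,n^{-9\ln(4b+4)/b}\,n^{-4y}.$$
Choose $b$ with $9\ln(4b+4)/b\le\eta$. ∎

*Proof of the theorem.* Note that $T\le\ln(2/\delta)$. If $T>\ln n$, the stated budget covers computing $A$ in full. Assume $T\le\ln n$, so that $a\le1$.

**Error.** Call $(i,j)$ heavy if $A_{ij}\ge\tau$. Lemma 4.1 divides the heavy pairs into at most $N$ classes according to their displacements. A class with $h$ pairs escapes the sampling step with probability at most $e^{-Qh/n^2}$. Since $he^{-Qh/n^2}\le n^2/Q$, the expected number of pairs in unsampled classes is at most $Nn^2/Q\le\delta n$.

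If the class of $(i,j)$ is sampled, some recorded offset satisfies $\|x_i-(x_j+\Delta)\|\le as$. By Lemma A.3, the pair is then missed with probability at most $(1-p)^{m_1}\le e^{-2T}\le\delta$. A pair that is not heavy contributes at most $\tau^2=\delta$, and contributes nothing if its distance exceeds $s$. Therefore
$$\epsilon\le\frac{\delta n(\kappa-1)+\delta n}{n(n-1)}\le\frac{2\delta\kappa}n.$$

**Cost.** Sampling costs $\mathcal O(Qd)$ and records at most $Q\kappa/n\le2N\kappa/\delta$ offsets in expectation. Fix an offset and one of its tables. Let $n_B$ and $n_B'$ count the original and shifted points in bucket $B$. The table retrieves
$$\sum_Bn_Bn_B'\le\tfrac12\sum_Bn_B^2+\tfrac12\sum_B(n'_B)^2$$
pairs. The shifted cloud has the same internal distances as the original. So, by Lemma A.3, each sum of squares has expectation at most $n\kappa+n$. Altogether,
$$F\le C_\eta\cdot\frac{N\kappa}\delta\cdot Tn^{\eta+4a^2}\cdot nd(\ln n+\kappa).$$
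Each of $N$, $n^{4a^2}$ and $1/\delta\le e^{2T}$ is at most $e^{C\sqrt{T\ln n}}$. Running the scheme with $\eta/2$ in place of $\eta$ absorbs the logarithms. ∎

### A.4 Proof of Theorem 3.7

**Lemma A.4.** *If $k$ is radial and positive definite with support radius $s$, then for $\|v\|\le s$,*
$$k(v)\le(1-\|v\|^2/s^2)^{(d-1)/2}.$$

*Proof.* Convolve $k$ twice with a smooth nonnegative radial bump, renormalize, and let the bump shrink. By continuity, it thus suffices to treat a smooth $k$ supported in the open unit ball, with $s=1$ and $u=\|v\|<1$.

Rudin (1970) proved that a smooth radial positive definite function supported in the unit ball is a uniformly convergent sum
$$k(v)=\sum_l\int f_l(x)\overline{f_l(x-v)}\,dx,$$
with each $f_l$ supported in the ball of radius $1/2$. Here $\sum_l\int|f_l|^2=k(0)=1$.

Let $e$ be a unit vector and $\lambda\ge0$. Writing $\lambda u=\lambda\langle e,x\rangle-\lambda\langle e,x-ue\rangle$ and applying AM–GM gives
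$$\exp(\lambda u)\,k(ue)\le\sum_l\int|f_l(x)|^2\cosh(2\lambda\langle e,x\rangle)\,dx.$$
Average over $e$ and use $\|x\|\le1/2$. With $X$ one coordinate of a uniform unit vector, we get $k(v)\le\mathbb E\exp(\lambda(X-u))$.

Take $\lambda=(d-1)u/(1-u^2)$. The inequality $1-t\le\exp(-t)$ at $t=u(X-u)/(1-u^2)$ yields
$$\exp(\lambda(X-u))\le\Big(\frac{1-u^2}{1-uX}\Big)^{d-1}.$$
The density of $X$ is proportional to $(1-x^2)^{(d-3)/2}$. The substitution $x'=(x-u)/(1-ux)$ maps $[-1,1]$ onto itself and satisfies
$$(1-x'^2)^{(d-3)/2}dx'=(1-u^2)^{(d-1)/2}(1-ux)^{1-d}(1-x^2)^{(d-3)/2}dx.$$
Hence $\mathbb E(1-uX)^{1-d}=(1-u^2)^{-(d-1)/2}$, which completes the proof. ∎

*Proof of the theorem.* Put $\alpha=\beta^2/4\in[1/4,1/2]$. We claim there is a table of expected cost at most $w=C_\eta d\,\Gamma n^{1+\eta}$ in which every pair collides with probability at least $c_\eta n^{-\eta}A_{ij}^\alpha$. Only pairs at distance $s\sqrt y$ with $y\le1$ need checking.

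If $d\le1+32\ln n$, use Lemma A.2 with parameter $\eta/32$. Bernoulli's inequality gives $1-\alpha y\ge(1-y)^\alpha$. With Lemma A.4,
$$(1-\alpha y)^{d/2}\ge2^{-1/2}(1-y)^{\alpha(d-1)/2}\ge2^{-1/2}A_{ij}^\alpha.$$
If $d>1+32\ln n$, use Lemma A.3. There are at most $n(\kappa+1)$ expected collisions, and Lemma A.4 gives
$$n^{-4y}\ge e^{-(d-1)y/8}\ge A_{ij}^{1/4}\ge A_{ij}^\alpha.$$
This proves the claim.

For $F<w$ the theorem is trivial. Otherwise take $m_1=\lfloor F/w\rfloor\ge F/2w$ tables and put $B=c_\eta n^{-\eta}m_1$. Each pair within distance $s$ contributes an expected squared error of at most
$$\sup_{t\ge0}t^2e^{-Bt^\alpha}=\Big(\frac2{e\alpha B}\Big)^{2/\alpha}.$$
Sum over these pairs and replace $\eta$ by $\eta/2$. Finally, $8/1.321^2>4.58$. ∎

### A.5 Proof of Theorem 3.8

**The Cloud.** Write $B_r$ for the centered ball of radius $r$ and $|\cdot|$ for volume. Put $s=1/(1+n_0^{1/d})$, so that $|B_{1-s}|=n_0|B_s|$. Let
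$$\Lambda=|B_1|/|B_{1-s}|=(1+n_0^{-1/d})^d.$$
Draw $n_0$ points uniformly from $B_{1-s}$. Give each a partner, displaced by a uniform vector $\zeta\in B_{s\sqrt y}$. Add $n_0$ background points uniform in $B_1$. All draws are independent.

Every point has density at most $1/(n_0|B_s|)$, and distinct points other than partners are independent. Hence $\kappa(ts)\le2+3t^d\le5t^d$ for $t\ge1$.

**One Cell.** Let $E\subseteq B_1$ be a cell, and put $w=\max\{1,(|E|/|B_s|)^{2/d}\}$. Riesz's rearrangement inequality states that, for a nonnegative radially nonincreasing $f$, a ball maximizes $\iint_{E\times E}f(x-x')\,dx\,dx'$ among sets of given volume. Apply it to the density of $\zeta$ and use Lemma A.1. With $\xi=y/4w\le1/4$,
$$\int_E\Pr[x+\zeta\in E]\,dx\le|E|\int_0^1d\,t^{d-1}(1-\xi t^2)^{d/2}\,dt\le2|E|(1-\xi)^{d/2}.$$
The last step holds because $t(1-\xi t^2)\le1-\xi$ on $[0,1]$.

Since $w\ge1$ and $y\le1$, we also have $1-y/4w\le w(1-y/4)$. Writing $P=(1-y/4)^{d/2}$, the integral is therefore at most $2P|E|(1+|E|/|B_s|)$.

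**All Tables.** Fix a partition and put $\sigma=\sum_E(|E|/|B_1|)^2$. Counting only diagonal and background pairs, its expected charge is at least
$$3n_0+n_0(n_0-1)\sigma\ge n_0(1+n_0\sigma).$$
A given pair of partners shares a cell with probability at most
$$\frac{2P}{|B_{1-s}|}\sum_E|E|\Big(1+\frac{|E|}{|B_s|}\Big)\le2P\Lambda^2(1+n_0\sigma).$$
Sum over the partitions and average over the scheme. The pair is retrieved with probability at most $2P\Lambda^2F/n_0$, which is at most $1/2$ under (1). There are $2n_0$ ordered pairs of partners, and the error bound follows.

**The Two Exponents.** Fix $\gamma>0$ and let $n\to\infty$ with odd $d\sim\gamma\ln n$. Then $\Lambda^{1/d}\to1+e^{-1/\gamma}$, which tends to $1$ as $\gamma\to0$. With $y=1$ and $k$ the indicator of $B_s$, the error bound rules out every base below $2/\sqrt3$.

Next take $k(v)=H_d(\|v\|/s)$. It is the normalized autocorrelation of $B_{s/2}$, so it is radial and positive definite. For odd $d$ it is a polynomial of degree $d$ in $\|v\|$ on its support, so it can be evaluated in $\mathcal O(d)$ operations. By Lemma A.1, the error at the budget (1) is at least
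$$\frac{(1-y)^{d+1}}{3n(d+1)^2}.$$
Suppose Theorem 3.7 held for $\beta=1$ with exponent $\lambda$. Multiply both error bounds by $n$ and take $d$-th roots. Let $n\to\infty$, then $\eta\to0$, then $\gamma\to0$. This gives $1-y\le(1-y/4)^{\lambda/2}$ for every $y\in(0,1)$. Letting $y\to0$ yields $\lambda\le8$. ∎
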